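\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\SW}{SW_{m,\tau}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}

\title{The Maximum Number of Loops in a Time-Delay Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological tests for periodicity look for a loop in the time-delay embedding
of a signal. The recent test TopPT is analyzed for signals whose embedding is
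an arc or a circle. This leaves out partially recurrent signals, whose
embedding branches. We ask how many prominent loops such branching can create.
Consider any continuous signal, observed for $\lambda$ window lengths with $m$
delays per window. We count the loops that persist from a scale $r$ to $Kr$,
where $r$ is at least the distance the embedding moves in one delay.
First, we bound this count by $\lambda K^{O(1)}(\lambda m)^{O(1/K^2)}$ for all
$K$ above an absolute constant, and by $O(\lambda\log(\lambda m))$ once $K$ is
logarithmic. For a general curve the count can be linear in $\lambda m/K$.
Second, for polylogarithmic $K$ we sharpen the bound to
$\frac12\lambda\log_2\lambda+O(\lambda\log(m\log(\lambda m)))$.
Finally, we construct signals showing that the main term is exact, constant
included, and that the error term is optimal up to a doubly logarithmic factor
when $m$ is large compared with $K$.
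\end{abstract}

\section{Introduction}

A time-delay embedding turns a scalar signal into a curve in Euclidean space,
and repetition in the signal appears as loops of that curve. Persistent
homology measures these loops. Its output has been studied for periodic
signals~\cite{PH}, for quasiperiodic signals~\cite{GP}, and for suitable
observations of flows on manifolds~\cite{Twisty}. In each case a model for the
signal is fixed first, and the topology is deduced from the model.

Park, An, Kim and Kim~\cite{TopPT} use such a deduction to build the
Topological Periodicity Test (TopPT). Under quantitative separation conditions,
they show that the embedding of a finite record is an interval for non-periodic
signals and a circle for periodic ones. They note that a signal which repeats
only in part may have a branching embedding, and they exclude this regime. A
recorded signal need not belong to either of their classes, so we ask:
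\begin{center}
\emph{With no model for the signal, how many prominent loops can its embedding
have?}
\end{center}

Existing results bear on this question from two sides. Bounds for arbitrary
point clouds~\cite{Sheehy,EKK,HIS} allow approximate recurrence, but they are
at least linear in the number of points. Bounds from combinatorics on
words~\cite{KMP,KK} exploit the overlap of consecutive windows, but they
concern exact repetition only. To our knowledge, no bound on persistent Betti
numbers has used this overlap.

\medskip
\noindent\textbf{Our contributions}
\medskip

First, we show that every signal has only logarithmically many prominent loops
per window length (Theorem~\ref{thm:all}). No smoothness, amplitude, reach or
recurrence hypothesis is needed, and the coefficient field is arbitrary.

Second, we find the exact constant. Up to an error term, a record of $\lambda$
window lengths has at most $\frac12\lambda\log_2\lambda$ prominent loops
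(Theorem~\ref{thm:sharp}).

Third, we construct signals that attain this main term
(Theorem~\ref{thm:debruijn}), and signals that nearly attain the error term
through approximate recurrence (Theorem~\ref{thm:tori}).

\section{Preliminaries}

In this section we fix notation and recall the closest known bounds.
Logarithms are in base $2$, norms are Euclidean, and $C$ denotes a sufficiently
large absolute constant that may change between occurrences.

\subsection{Time-delay Embedding}

Let $\T=[T_{\min},T_{\max}]$, let $m\ge2$ be an integer, and let $\tau>0$. For
a continuous real function $f$ on $[T_{\min},T_{\max}+m\tau]$, put
\[
\SW f(t)=[f(t),f(t+\tau),\dots,f(t+m\tau)]^\top,\qquad M=\SW f(\T).
\]
As in~\cite{TopPT}, we call $M\subset\R^{m+1}$ the support.

\subsection{Persistent Betti Numbers}

Write $A^r=\{x:d(x,A)<r\}$, and take homology with coefficients in an arbitrary
field $\F$. For $0<r\le R$, let
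\[
\beta(r,R)=\operatorname{rank}\bigl(H_1(M^r)\to H_1(M^R)\bigr).
\]
This is the number of points of the one-dimensional \v{C}ech persistence
diagram of $M$ that are born before $r$ and die at $R$ or later. For the two
classes in~\cite[Section~4]{TopPT}, it equals $0$ and $1$, respectively, when
$R$ is small enough.

\subsection{Bounds for Point Clouds and Words}

For $n$ points in a fixed dimension and a fixed ratio $K=R/r>1$, persistent
Betti numbers are $O(n)$~\cite{Sheehy,EKK}. In arbitrary dimension, the
spanners of Har-Peled, Indyk and Sidiropoulos~\cite{HIS} give
$n^{1+O(1/K^2)}$ in degree one, up to logarithmic factors. For points ordered
in time, Hien~\cite{Hien} shows that close returns generate $H_1$. We use this
as our starting point, and bound how many close returns can be independent.

The exact analogue of $M$ for a word of length $n$ is its Rauzy graph, whose
vertices are the subwords of length $m$. That graph has $O((n/m)\log n)$
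independent cycles, as follows from the bounds on irreducible longest common
prefixes in~\cite{KMP,KK}. Those proofs arrange subwords in a trie, which
requires equality of subwords to be transitive. Closeness of windows is not
transitive, so we need a different argument.

\section{Assumptions}

We make no assumption on the shape of $f$. We require only that the delay
resolves the scale at which loops are counted. Define the step size
\[
\eta=\sup\{\|\SW f(s)-\SW f(t)\|:s,t\in\T,\ |s-t|\le\tau\}.
\]

\begin{assumption}[Resolution]\label{ass:res}
The scale $r>0$ satisfies $r\ge\eta$.
\end{assumption}

Since $\eta\le\sqrt{m+1}\,\tau\sup|f'|$ for smooth $f$, this is a small-delay
condition of the kind imposed in~\cite{TopPT}. Some such condition is
necessary. If $\T$ is shorter than $\tau$, the coordinates of $\SW f$ read $f$
on disjoint intervals, and every curve in $\R^{m+1}$ is a support.

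\begin{definition}
For $\lambda,K\ge1$, let $B(\lambda,m,K)$ be the supremum of $\beta(r,Kr)$ over
all $f,\tau,\T,r$ that satisfy Assumption~\ref{ass:res} and
$T_{\max}-T_{\min}\le\lambda m\tau$. We write $n=\lambda m$.
\end{definition}

Thus $\lambda$ measures the record in window lengths and $n$ measures it in
delays. The function $B$ is non-increasing in $K$. For comparison, an arbitrary
curve with $n$ steps of size $r$ can trace a chain of circles of radius $2Kr$,
and then has order $\lambda m/K$ loops persisting from $r$ to $Kr$.

\section{Topology of Partial Recurrence}\label{sec:upper}

In this section we state the upper bounds. We first allow any large ratio $K$.

\begin{theorem}\label{thm:all}
For $K\ge C$,
\[
B(\lambda,m,K)\le C\lambda\,\min\bigl\{K\,n^{C/K},\ K^6\,n^{C/K^2}\bigr\}.
\]
In particular, $B(\lambda,m,K)\le C\lambda\log^3n$ for $K\ge C\sqrt{\log n}$,
and $B(\lambda,m,K)\le C\lambda\log n$ for $K\ge C\log n$.
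\end{theorem}

For fixed $K$, this is the bound $n^{1+O(1/K^2)}$ for point clouds divided by
the window length $m$. Next, we identify the leading term when $K$ is
polylogarithmic or larger.

\begin{theorem}\label{thm:sharp}
For $K\ge C\log^2n\,\log^3m$,
\[
B(\lambda,m,K)\le\tfrac12\,\lambda\log\lambda+C\lambda\log(m\log n).
\]
\end{theorem}

Both theorems rest on one property of delay embeddings. Consider a path that
follows the curve forward for at most one window length and occasionally jumps
to a nearby window. Every sample seen along the way lies in the first or the
last window, up to the errors made in jumping. Hence the endpoints and the
duration of the path determine its homotopy class (Lemma~\ref{lem:rigid}), and
there are few such classes. The proofs show that many independent loops would
produce too many.

\section{Extremal Signals}\label{sec:lower}

The main term of Theorem~\ref{thm:sharp} is attained by a pulse train whose
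heights follow a variant of a de Bruijn sequence~\cite{dB}.

\begin{theorem}\label{thm:debruijn}
If $\lambda\ge16$, $K\ge1$ and $m\ge CK\log^{3/2}\lambda$, then
\[
B(\lambda,m,K)\ge\tfrac12\,\lambda\log\lambda-2\lambda .
\]
The signal can be chosen so that this many loops are born at scale zero.
\end{theorem}

\begin{corollary}\label{cor:asymptotic}
Let $\lambda\to\infty$, with $m=\lambda^{o(1)}$ and
$\log^5\lambda\le K\le m/\log^2\lambda$. Then, over every field,
\[
B(\lambda,m,K)=\bigl(\tfrac12+o(1)\bigr)\,\lambda\log_2\lambda .
\]
\end{corollary}

The dependence on $m$ cannot be removed. Sums of sinusoids have embeddings that
approximate tori~\cite{GP}, and one can place a new torus of high dimension in
every four window lengths.

\begin{theorem}\label{thm:tori}
For all $\lambda,K\ge1$,
\[
B(\lambda,m,K)\ge\frac{\lambda}{5}
\left(\frac{\log m}{\log\lceil80K\sqrt{\log m}\,\rceil}-2\right).
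\]
\end{theorem}

If $K$ is polylogarithmic in $n$ and $m\ge(K\log n)^C$, this is at least of
order $\lambda\log m/\log\log n$. In that range the error term of
Theorem~\ref{thm:sharp} is optimal up to a factor $O(\log\log n)$.

\section{Observed Point Clouds}\label{sec:observed}

The upper bounds pass to sampled and noisy data. We index the Vietoris--Rips
complex so that at scale $s$ it joins points at distance less than $2s$.

\begin{corollary}\label{cor:observed}
Suppose that $T_{\max}-T_{\min}\le\lambda m\tau$ and that
Assumption~\ref{ass:res} holds. Let $Y$ be a finite set within Hausdorff
distance $r$ of $M$. Then the one-dimensional \v{C}ech and Vietoris--Rips
diagrams of $Y$ each have at most $B(\lambda,m,K)$ points that are born before
$r$ and die at $(3K+1)r$ or later.
\end{corollary}

The hypotheses on $r$ hold with $r=\eta+\zeta$ if every time in $\T$ is within
$\tau$ of a sampled time and every observed delay vector has error at most
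$\zeta$. In the interpolation model of~\cite{TopPT}, one may take $\zeta$ to be
their error term $\zeta_{m,N}$.

\section{Concluding Remarks}

Outside the interval and circle regimes of~\cite{TopPT}, the number of
prominent loops of a delay embedding is governed by the length of the record in
windows. Making the signal more intricate and the delay finer gains only a
logarithm. In the range of Corollary~\ref{cor:asymptotic}, the maximum is
asymptotic to $\frac12\lambda\log_2\lambda$.

Three questions are not settled here. For fixed $K$, we do not know whether a
power of $n$ is needed in Theorem~\ref{thm:all}, and our unoptimized constants
do not reach the ratio $3$ at the corner of the TopPT rejection region. When
$m$ is a power of $\lambda$, Theorems~\ref{thm:all} and~\ref{thm:debruijn} give
the order $\lambda\log\lambda$ but not the constant. Finally, our arguments
treat only homology of degree one.

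\appendix

\section{Pseudo-orbits and the Recurrence Digraph}\label{app:tools}

In Appendices~\ref{app:tools} and~\ref{app:upper} we rescale time so that
$\tau=1$ and $\T=[0,T]$ with $T\le n$. We assume $K\ge80$ and put
\[
R=Kr,\qquad \rho=4r,\qquad x_i=\SW f(i)\quad(0\le i\le\lfloor T\rfloor).
\]
Homology classes of polygons are taken in $H_1(M^R)$. A \emph{recurrence} is a
pair $e=(i,j)$ with $i<j$ and $\|x_i-x_j\|\le\rho$. Let $\gamma_e$ be the class
of the closed polygon $x_i,x_{i+1},\dots,x_j,x_i$, and let $V$ be the span of
all $\gamma_e$. The next lemma is a version of the surjectivity statement
in~\cite{Hien}.

\begin{lemma}\label{lem:generate}
The space $V$ contains the class of every closed polygon with vertices among
the $x_i$ and edges of length at most $\rho$. Moreover,
$\beta(r,R)\le\dim V\le n^2$.
\end{lemma}

\begin{proof}
Modulo $V$, each edge from $x_i$ to $x_j$ can be replaced by the path through
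the indices between $i$ and $j$. The result is a closed walk in a path graph,
so it cancels.

By Assumption~\ref{ass:res}, the union $U$ of the open balls $B(x_i,2r)$
satisfies $M^r\subset U\subset M^R$. Every loop in $U$ is homotopic in $U$ to a
polygon through centers of consecutively intersecting balls. Its edges are
shorter than $4r$, so the image of $H_1(M^r)$ lies in $V$. Finally, there are
at most $n^2$ recurrences.
\end{proof}

\begin{definition}
A \emph{pseudo-orbit} is a sequence of indices $i_0,\dots,i_\ell$ in which each
move is labeled as an \emph{advance} $i\to i+1$ or as a \emph{jump} $i\to j$
with $\|x_i-x_j\|\le\rho$. The \emph{clock} $u_l$ of the $l$-th state is the
number of advances made so far, and the \emph{duration} is $u_\ell$. We
identify a pseudo-orbit with the polygon $x_{i_0},\dots,x_{i_\ell}$.
\end{definition}

Regard $\R^{m+1}$ as the subspace of $\ell^2(\Z)$ supported on $[0,m]$, and let
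$\sigma$ be the right shift. The \emph{placed window}
$w_l=\sigma^{u_l}x_{i_l}$ is supported on $W_l=[u_l,u_l+m]$. Let $S_l$ be the
sum of the vectors $w_h-w_{h-1}$ over the jumps $h\le l$. An advance from clock
$u$ to $u+1$ changes the placed window only at the positions $u$ and $u+m+1$.
Therefore
\begin{equation}\label{eq:overlap}
w_{l'}-w_l=S_{l'}-S_l\qquad\text{on }W_l\cap W_{l'} .
\end{equation}
The \emph{error} of the pseudo-orbit is $\max_{l,l'}\|S_{l'}-S_l\|$, which is
at most $\rho$ times the number of jumps. A pseudo-orbit is \emph{admissible}
if its duration is at most $m$ and its error is at most $R/10$.

\begin{claim}\label{claim:sync}
Let the vertices of two polygons carry integer clocks that have the same
initial value, have the same final value, and increase by $0$ or $1$ along each
edge. Suppose that the first polygon lies within distance $E<R/2$ of $M$, and
that each of its vertices is within $E$ of every vertex of the second with the
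same clock. Then the two polygons and the two segments joining their
corresponding ends form a loop that is contractible in $M^R$.
\end{claim}

\begin{proof}
Parametrize the polygons so that they cross each clock-increasing edge
simultaneously and at constant speed. The difference of the two moving points
is then always a convex combination of differences of vertices with equal
clocks. So the straight-line homotopy stays within $2E$ of $M$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Two admissible pseudo-orbits with the same first index, last index and duration
are homotopic in $M^R$ relative to their endpoints.
\end{lemma}

\begin{proof}
Let $a\le m$ be the duration, and take one state of each pseudo-orbit with
clock $u$. By~\eqref{eq:overlap}, both placed windows are within $R/10$ of the
common first placed window on $[u,m]$. On $[m+1,u+m]\subset[a,a+m]$, both are
within $R/10$ of the common last placed window. Their distance is thus at most
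$2\sqrt2R/10$, and Claim~\ref{claim:sync} applies with $E=3R/10$.
\end{proof}

We now organize a set of $N\ge1$ recurrences into a digraph. List their ends as
$t_1\le\dots\le t_{2N}$, breaking ties arbitrarily. We call the subscripts
$a\in\{1,\dots,2N\}$ \emph{ports}, and write $\bar a$ for the other port of the
same recurrence. The \emph{recurrence digraph} $\Gamma$ is obtained from the
directed path $1\to2\to\dots\to2N$ by identifying each $a$ with $\bar a$. Its
vertices are the $N$ recurrences. Arc $a$ goes from port $a$ to port $a+1$ and
has duration $t_{a+1}-t_a$. The durations sum to at most $n$.

Represent the vertex $(i,j)$ by the index $i$. To arc $a$ we assign the
pseudo-orbit that jumps from the representative of its tail to $t_a$, advances
to $t_{a+1}$, and jumps to the representative of its head. Either jump may be
trivial. This defines a map $\Gamma\to M^R$, and turns a directed walk with $k$
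arcs into a pseudo-orbit with $2k$ jumps. In particular, a walk of duration at
most $m$ with at most $K/80$ arcs is admissible.

For a recurrence $e$ with ports $a<\bar a$, let $c_e$ be the cycle formed by
the arcs $a,\dots,\bar a-1$.

\begin{lemma}\label{lem:digraph}
\begin{enumerate}
\item[(a)] Every $1$-cycle $z$ of $\Gamma$, over $\Z$ or $\F$, equals
$\sum_ez_ec_e$. Here $z_e=z(a)-z(a-1)$ for the first port $a$ of $e$, with the
convention $z(0)=z(2N)=0$. The image of $c_e$ in $H_1(M^R)$ is $\gamma_e$.
\item[(b)] Suppose that the $N$ classes $\gamma_e$ are independent. Then two
admissible walks with the same endpoints and duration are equal as $1$-chains
over $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cycle condition says that the increments of $z$ at $a$ and at $\bar a$ are
opposite. Hence $z$ and $\sum z_ec_e$ have the same increments and are equal.
In the image of $c_e$, the two jumps at each intermediate port cancel. This
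proves (a). Under the hypothesis of (b), the map $H_1(\Gamma)\to H_1(M^R)$ is
therefore injective, and Lemma~\ref{lem:rigid} gives the conclusion.
\end{proof}

Finally, let $\Gamma^\circ$ be $\Gamma$ with an extra \emph{closing arc} of
duration $0$ from port $2N$ to port $1$. Every vertex of $\Gamma^\circ$ has
in-degree and out-degree $2$. No pseudo-orbit is assigned to the closing arc.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We begin by encoding subsets of a basis of $V$ as pairs of long pseudo-orbits.

\begin{proposition}\label{prop:euler}
For every integer $1\le k\le K/80$, we have
$\dim V\le2k\lambda\,(n+1)^{33/k}$.
\end{proposition}

\begin{proof}
Choose $N=\dim V$ recurrences with independent classes, and put
$j=\lceil k\lambda\rceil\le2k\lambda$. We may assume $N\ge j$. Let $A$ be a set
of $j$ of these recurrences, and form the recurrence digraph of $A$.

The arcs that lie in an odd number of the cycles $c_e$, $e\in A$, form a
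subgraph in which all degrees are even. An Eulerian orientation of this
subgraph gives an integer cycle $z$ with values $\pm1$ on it and $0$ elsewhere.
The parity of $z(a)$ changes at every port, so $z_e=\pm1$ for all $e\in A$.

Take $2+z(a)\in\{1,2,3\}$ copies of each arc $a$, and two copies of the closing
arc. This digraph is connected and balanced, so it has an Euler circuit.
Deleting the closing arcs leaves two walks from the vertex of port $1$ to the
vertex of port $2j$. Precede each by the advances from $0$ to $t_1$, and follow
each by a jump to $t_{2j}$ and the advances to $\lfloor T\rfloor$. We obtain
pseudo-orbits $P_1,P_2$ with total duration at most $3n$ and with at most
$6(2j-1)+2\le12j$ jumps in total. If $P_0$ is the pseudo-orbit from $0$ to
$\lfloor T\rfloor$ without jumps, then Lemma~\ref{lem:digraph}(a) gives
\begin{equation}\label{eq:class}
[P_1+P_2-2P_0]=\sum_{e\in A}\pm\gamma_e .
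\end{equation}

Cut $P_1$ and $P_2$ into pieces, ending a piece as soon as it has $m$ advances
or $2k$ jumps. All pieces are admissible, and there are at most
$3\lambda+6j/k+2\le11j/k$ of them. Record the first index, last index and
duration of each, and pad the list to length $\lfloor11j/k\rfloor$ with trivial
pieces. By Lemma~\ref{lem:rigid} the list determines the
class~\eqref{eq:class}, and by independence it determines $A$. Hence
\[
(N/j)^j\le\binom Nj\le(n+1)^{33j/k}.\qedhere
\]
\end{proof}

For a random pseudo-orbit, the errors of $k$ jumps add up to only about
$\sqrt k\,\rho$. We show this with the forward--backward martingale
decomposition of Lyons and Zheng~\cite{LZ}, following its use for Markov type
in~\cite{NPSS}. The idea of setting such an estimate against the absence of
short cycles appears in~\cite{LMN}.

\begin{proposition}\label{prop:martingale}
For every integer $80\le k\le(K/2500)^2$, we have
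$\dim V\le C\lambda k^3n^{14/k}$.
\end{proposition}

\begin{proof}
Form $\Gamma$ from $N=\dim V$ recurrences with independent classes, and put
$q=\lfloor N/(10\lambda)\rfloor$. It suffices to show $q\le80k^3n^{14/k}$, so
assume $q\ge80k^3$.

Let $p=k/q$, let $\xi_1,\dots,\xi_q$ be independent Bernoulli$(p)$ variables,
and let $a_1$ be an independent uniform port. For $1\le i\le q$, put
\[
b_i=\begin{cases}\bar a_i,&\xi_i=1,\\ a_i,&\xi_i=0,\end{cases}
\qquad a_{i+1}=b_i+1\pmod{2N}.
\]
The arcs $b_1,\dots,b_q$ form a walk in $\Gamma^\circ$. When $\xi_i=1$ we say
that it \emph{switches} at $a_i$. For fixed $\xi$ every step permutes the
ports, so each $a_i$ and each $b_i$ is uniform and independent of $\xi$. We
show that each of the following events fails with probability at most $1/20$.
\begin{enumerate}
\item The walk avoids the closing arc.
\item Its duration is at most $m$.
\item The number $J$ of switches lies in $[k/2,2k]$.
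\item The first $\min\{J,2k\}$ switches occur at distinct recurrences.
\item $\max_l\|\Sigma_l\|\le30\sqrt k\,\rho$, where
$\Sigma_l=\sum_{i\le l}\xi_i\sigma^{u_i}v(a_i)$,
$v(a)=x_{t_{\bar a}}-x_{t_a}$, and $u_i$ is the duration of the first $i-1$
arcs.
\end{enumerate}

The expected number of closing arcs is $q/(2N)\le1/20$, and the expected
duration is at most $qn/(2N)\le m/20$. This handles the first two events.
Chebyshev's inequality bounds the failure probability of the third by $4/k$.
Since $q\le2N$, the walk meets each port at most once between consecutive
switches. So the $l$-th switch occurs at a previously used recurrence with
probability at most $2(l-1)p$. Summing over $l\le2k$ gives $4k^2p\le1/20$ for
the fourth event.

For the fifth, $v(\bar a)=-v(a)$ implies
\[
2(1-p)\,\xi_i\,v(a_i)=(\xi_i-p)\,v(a_i)-(\xi_i-p)\,v(b_i).
\]
The vectors $(\xi_i-p)\sigma^{u_i}v(a_i)$, for $i=1,\dots,q$, are martingale
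differences. So are the vectors $(\xi_i-p)\sigma^{u_i-u_{q+1}}v(b_i)$, for
$i=q,\dots,1$, because $b_i$ and $u_{q+1}-u_i$ are functions of
$a_{q+1},\xi_q,\dots,\xi_{i+1}$. Each difference has second moment at most
$p\rho^2$. By Doob's inequality, the maximal norm of either martingale has
$L^2$ norm at most $2\sqrt k\rho$. For the second martingale, a sum over
$i\le l$ is a difference of two partial sums. As $\sigma^{u_{q+1}}$ is an
isometry and $2(1-p)\ge1$, the $L^2$ norm of $\max_l\|\Sigma_l\|$ is at most
$6\sqrt k\rho$. Markov's inequality bounds the failure probability by $1/25$.

Call an outcome good if all five events hold, and fix a value of $a_1$ for
which good outcomes have conditional probability at least $3/4$. Precede the
pseudo-orbit of a good walk by the jump from $t_{a_1}$ to its first index. Then
every partial sum of its jump vectors is within $\rho$ of some $\Sigma_l$. Its
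error is thus at most $62\sqrt k\rho\le R/10$, and the walk is admissible.

By Lemma~\ref{lem:digraph}(b), the port $a_{q+1}$ and the duration determine
the chain $z$ of a good walk over $\F$. For each port $a$, the quantity
\[
z(a)-z(a-1)-\mathbf 1_{a=a_1}+\mathbf 1_{a=a_{q+1}}
\]
is the number of switches into $a$ minus the number of switches out of $a$. By
the third and fourth events, it is nonzero in $\F$ exactly when the recurrence
of $a$ is used for a switch. So the set of these recurrences is determined, and
their order and directions then determine the outcome.

Hence there are at most $2N(m+1)\,J!\,2^J\le2N(m+1)(4k)^J$ good outcomes with
$J$ switches, each of probability at most $p^J$. This gives
\[
\frac34\le2N(m+1)\sum_{J\ge k/2}\Bigl(\frac{4k^2}{q}\Bigr)^{J}
\le4N(m+1)\Bigl(\frac{4k^2}{q}\Bigr)^{k/2}.
\]
Since $6N(m+1)\le n^7$, we conclude that $q\le4k^2n^{14/k}$.
\end{proof}

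\begin{proof}[Proof of Theorem~\ref{thm:all}]
Combine Lemma~\ref{lem:generate} with Propositions~\ref{prop:euler}
and~\ref{prop:martingale}, taking $k$ as large as each allows. The two special
cases follow by monotonicity in $K$.
\end{proof}

To obtain the sharp constant we must count walks, and different walks can have
the same chain when they traverse short cycles in different orders. We
therefore remove these cycles first. The second case of the next proof is an
approximate form of the periodicity theorem of Fine and Wilf~\cite{FW}.

\begin{lemma}[Short cycles]\label{lem:short}
Let $k\ge1$ and $K\ge Ck\log^3m$. Let $V_0\subset V$ be spanned by the classes
of the pseudo-orbits that return to their first index, have at most $2k$ jumps,
and have duration in $[1,m/4]$. Then $\dim V_0\le C\lambda\log m$.
\end{lemma}

\begin{proof}
Put $L=\lceil4\log m\rceil$, so that $2^L>Lm$. Define
\[
E_1=6Lk\rho,\qquad E_2=4\sqrt{2L}\,E_1,\qquad E_3=(2L+1)^{3/2}E_2 .
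\]
The hypothesis on $K$ ensures $R\ge10E_3$. Divide the indices into at most
$4\lambda+1$ blocks of diameter at most $m/4$. Group the cycles by the block
containing their first index, and by whether their duration exceeds $m/(2L)$.
It suffices to show that any $L$ cycles $P_1,\dots,P_L$ in one group have
dependent classes.

Let $P_i$ have first index $s_i$ and duration $a_i$. Two of the $2^L$ subset
sums of the $a_i$ coincide. So there are disjoint nonempty sets $A,A'$ with
$\sum_Aa_i=\sum_{A'}a_i$. We prove that
\begin{equation}\label{eq:relation}
\sum_{i\in A}[P_i]=\sum_{i\in A'}[P_i].
\end{equation}

\emph{Case 1: all $a_i\le m/(2L)$.} Advance across the block, inserting $P_i$
at $s_i$ for each $i\in A$. Do the same for $A'$. The two pseudo-orbits have
the same endpoints, the same duration, which is at most $3m/4$, and errors at
most $2Lk\rho$. Lemma~\ref{lem:rigid} gives~\eqref{eq:relation}.

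\emph{Case 2: all $a_i>m/(2L)$.} Write $\|\cdot\|_I$ for the $\ell^2$ norm on
an interval $I$ of integers. Repeat $P_i$ indefinitely in both directions, and
set its clock so that one repetition starts at clock $s_i$. Let $p_i(v)$ be the
entry at position $v$ of the last placed window with clock $v$. The sequence
$p_i$ has period $a_i$.

Let $w$ be a placed window with clock $u$. A jump made at a clock greater than
$v$ does not affect position $v$. So, by~\eqref{eq:overlap}, $p_i-w$ agrees on
$[u,u+m]$ with the sum of the subsequent jump vectors up to clock $u+m$. These
come from at most $m/a_i+2\le3L$ repetitions. Hence
\begin{equation}\label{eq:shadow}
\|p_i-w\|_{[u,u+m]}\le E_1 .
\end{equation}
In particular $\|p_i-f\|_{[s_i,s_i+m]}\le E_1$. Put $s=\max_is_i$ and
$g_i=p_i-p_1$. Then $\|g_i\|_{[s,s+3m/4]}\le2E_1$.

The sequence
\[
D_i(u)=p_1(u+a_i)-p_1(u)=g_i(u)-g_i(u+a_i)
\]
has period $a_1$, and its norm on $[s,s+a_1)$ is at most $4E_1$. Since
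$2La_1\ge m+1$, its norm on any $m+1$ consecutive integers is at most $E_2$. By
induction on $j$, the norm of $g_i$ on $[s+ja_i,s+(j+1)a_i)$ is at most
$2E_1+jE_2$. The intervals with $0\le j\le2L$ cover $[s,s+a_i+m]$, so
\begin{equation}\label{eq:agree}
\|g_i\|_{[s,s+a_i+m]}\le E_3 .
\end{equation}

Let $y_u=[p_1(u),\dots,p_1(u+m)]^\top$ for $u\in\Z$. By~\eqref{eq:shadow} and
the bound on $D_i$,
\[
d(y_u,M)\le E_1,\qquad\|y_{u+1}-y_u\|\le2E_1+\rho,\qquad
\|y_{u+a_i}-y_u\|\le E_2 .
\]
If $h$ is a subset sum of the $a_i$, then $\|y_{u+h}-y_u\|\le LE_2\le E_3$. Let
$\Lambda(u,h)$ be the class of the polygon $y_u,y_{u+1},\dots,y_{u+h},y_u$.

A triangle or quadrilateral with edges at most $2E_3$ and with a vertex within
$E_1$ of $M$ has its convex hull in $M^R$. The quadrilateral
$y_u,y_{u+1},y_{u+h+1},y_{u+h}$ shows that $\Lambda(u,h)=\Lambda(h)$ does not
depend on $u$. The triangles $y_u,y_{u+h},y_{u+h+a_i}$ then show that
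$\Lambda(\sum_Aa_i)=\sum_A\Lambda(a_i)$, and likewise for $A'$.

Finally, compare one full turn of $P_i$, from clock $s$ to clock $s+a_i$, with
the polygon $y_s,\dots,y_{s+a_i}$. By~\eqref{eq:shadow} and~\eqref{eq:agree},
vertices with equal clocks are within $2E_3$. Claim~\ref{claim:sync} and one
more triangle give $[P_i]=\Lambda(a_i)$. This proves~\eqref{eq:relation}.
\end{proof}

The last step is an entropy count in the manner of the Moore bound for
irregular graphs~\cite{AHL}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $k=\lceil\log^2n\rceil$, and take $V_0$ from Lemma~\ref{lem:short}. Choose
$N$ recurrences whose classes form a basis of $V/V_0$. Then
\[
\beta(r,R)\le N+C\lambda\log m,\qquad N\le C\lambda\log n,
\]
where the second bound is from Proposition~\ref{prop:euler}. Assume $N\ge1$ and
form $\Gamma$. A simple directed cycle of $\Gamma$ is a nonzero chain, so its
class is not in $V_0$. If it has at most $k$ arcs, its duration is therefore
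not in $[1,m/4]$. By Lemma~\ref{lem:rigid} its duration is not $0$ either, so
it exceeds $m/4$.

Call a walk \emph{tame} if it lies in $\Gamma$, has at most $k$ arcs, and has
duration at most $m$. Tame walks are admissible. Fix a starting vertex. A walk
with no repeated vertex, or a simple cycle, is determined by its chain. By
Lemma~\ref{lem:digraph}(b), there are at most $N(m+1)$ tame walks of the first
kind and at most $m$ of the second. Deleting a simple cycle from a tame walk
leaves a tame walk and reduces the duration by more than $m/4$. So every tame
walk arises from one with no repeated vertex by at most three insertions of a
tame simple cycle, each at one of at most $k$ places. The number of tame walks
from any vertex is thus at most
\[
Z=N(m+1)(1+km)^3 .
\]

Run the simple random walk on $\Gamma^\circ$ for $q$ steps from a uniform
vertex. Its entropy given the start is $q$, and it uses each arc $q/(2N)$ times
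on average. Parse it by repeatedly removing the shortest initial segment that
is not tame, until a tame remainder is left. Let $\nu$ be the number of removed
segments. Each has duration more than $m$, or has more than $k$ arcs, or
contains the closing arc. Hence
\[
\mathbb E\,\nu\le\frac q{2N}(\lambda+1)+\frac qk .
\]
Each segment is a tame walk followed by one arc. So at most $(2Z)^{\nu+1}$
walks have a given start and a given $\nu$, and
\[
q\le\log(q+1)+(\mathbb E\,\nu+1)\log(2Z).
\]
Dividing by $q$ and letting $q\to\infty$ gives
\[
2N\le\Bigl(\lambda+1+\frac{2N}k\Bigr)\log(2Z).
\]

The bound $N\le C\lambda\log n$ yields
$\log(2Z)\le\log\lambda+C\log(m\log n)\le C\log n$. It follows that
$(2N/k)\log(2Z)\le C\lambda$, and so
$2N\le\lambda\log\lambda+C\lambda\log(m\log n)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Throughout this appendix $\tau=1$. We certify loops by maps to the punctured
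plane. Given $R$, call two times \emph{close} if their delay vectors are at
distance less than $2R$.

\begin{claim}\label{claim:circle}
Let $g:\T\to\{z\in\mathbb C:|z|=1\}$ be continuous, with $|g(s)-g(t)|<1$ for
all close $s,t$. Then there is a continuous $G:M^R\to\mathbb C\setminus\{0\}$
such that $|G(x)-g(t)|<1$ whenever $\|x-\SW f(t)\|<R$.
\end{claim}

\begin{proof}
Let $G(x)$ be the average of $g(s)$ over $s\in\T$ with weight
$(R-\|x-\SW f(s)\|)_+$. If $\|x-\SW f(t)\|<R$, every $s$ of positive weight is
close to $t$. Hence $|G(x)-g(t)|<1$, and in particular $G(x)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debruijn}]
Let $q=\lceil\log\lambda\rceil$ and $d=\lfloor\lambda q/2^{q+1}\rfloor$, so
that $1\le d\le q/2$. Call a word over $\{0,1,2,3\}$ legal if the positions of
its letters $\ge2$ form exactly one residue class modulo $d$. Let $\mathcal D$
be the digraph whose vertices are the legal words of length $q$, and whose arcs
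are the legal words of length $q+1$, directed from prefix to suffix.

This digraph has $d2^q$ vertices, each of in-degree and out-degree $2$. It is
strongly connected, since the parities of appended letters are free and their
number selects the residue class. Hence
\[
\dim H_1(\mathcal D)=d2^q+1\ge\tfrac12\lambda q-2^q
\ge\tfrac12\lambda\log\lambda-2\lambda .
\]
An Euler circuit gives a sequence $(s_j)_{j\in\Z}$ of period
$d2^{q+1}\le\lambda q$ in which each arc occurs once per period as
$s_j\cdots s_{j+q}$.

With $\phi(\theta)=(1-4|\theta|)_+$ and $b=m/(q+\frac12)$, define
\[
F(\theta)=\sum_{j\in\Z}\bigl(s_j\,\phi(\theta-j)-\phi(\theta-j-\tfrac12)\bigr),
\qquad f(t)=F(t/b),\qquad\T=[0,\lambda m].
\]
The interval $\T$ contains a full period of $f$. The vector
$X(\theta)=\SW f(b\theta)$ samples $F$ on $[\theta,\theta+q+\frac12]$ with
spacing $1/b$. Put
\[
r=12\sqrt{m+1}/b,\qquad R=\sqrt b/1240 .
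\]
As $F$ is $12$-Lipschitz, $\eta\le r$. The hypothesis on $m$ gives $R\ge Kr$
and $b\ge480$.

Suppose that $\|X(\theta)-X(\theta')\|<2R$. Then
\begin{equation}\label{eq:sup}
|F(\theta+u)-F(\theta'+u)|<\tfrac1{10}\qquad\text{for }0\le u\le q+\tfrac12 .
\end{equation}
Otherwise this $24$-Lipschitz difference would be at least $1/20$ in absolute
value on an interval of length $1/480$. That interval contains at least $b/960$
sample points, which forces $\|X(\theta)-X(\theta')\|\ge2R$.

Apply~\eqref{eq:sup} at a half-integer $\theta+u$, where $F=-1$. It shows that
$|\theta'-\theta-l|<1/40$ for some integer $l$. If moreover
$\theta\in[j-\frac12,j]$, the window of $\theta$ contains $j,\dots,j+q$. Then
\eqref{eq:sup} gives $|s_{j+i}-s_{j+l+i}|<\frac1{10}+\frac{12}{40}$ for
$0\le i\le q$, so the same arc occurs at $j$ and at $j+l$.

For an arc $e$, let $g_e(\theta)=\exp(4\pi\ii\theta)$ if
$\theta\in[j-\frac12,j]$ for some $j$ at which $e$ occurs, and let
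$g_e(\theta)=1$ otherwise. This function is $4\pi$-Lipschitz. For a pair
$\theta,\theta'$ as above with $g_e(\theta)\ne1$, we have
$g_e(\theta+l)=g_e(\theta)$, and so $|g_e(\theta)-g_e(\theta')|\le\pi/10$. By
symmetry this bound holds for every such pair. Claim~\ref{claim:circle} gives
maps $G_e:M^R\to\mathbb C\setminus\{0\}$.

The point $X(j-\frac34)$ depends only on the vertex $s_j\cdots s_{j+q-1}$.
Sending the arc that occurs at $j$ to the path $X|_{[j-3/4,\,j+1/4]}$ therefore
defines a map $\Psi:\mathcal D\to M$. The function $g_e$ induces a map from
$\mathcal D$ to the circle that winds once along $e$ and is constant elsewhere.
The composition $G_e\circ\Psi$ differs from this map by less than $1$, so the
two are homotopic in $\mathbb C\setminus\{0\}$. Thus the image of a cycle of
$\mathcal D$ in $H_1(M^R)$ determines its coefficient on every arc. So
$H_1(\mathcal D)$ injects into $H_1(M^R)$ through $H_1(M)$.
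\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymptotic}]
We have $\log m=o(\log\lambda)$ and $\log n\sim\log\lambda$. So
Theorems~\ref{thm:sharp} and~\ref{thm:debruijn} both apply for large $\lambda$,
and both error terms are $o(\lambda\log\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tori}]
Let $Q=\lceil80K\sqrt{\log m}\,\rceil$ and $d=\lfloor\log m/\log Q\rfloor-1$.
We may assume $d\ge1$, and we have $Q^{d+1}\le m$. Put $t_l=4lm$. Let
$h:\R\to\R$ be continuous, with slope $1/Q$ on each interval
$[t_l-\frac m2,t_l+\frac{3m}2]$ and slope $0$ elsewhere. Define
\[
\theta_j(t)=\frac{2\pi Q^jt}{m},\qquad
f(t)=h(t)+\sum_{j=0}^{d-1}\cos\theta_j(t),\qquad
\T=\Bigl[\frac{3m}2,\frac{3m}2+\lambda m\Bigr].
\]
Put $r=8\sqrt{md}/Q$ and $R=\sqrt m/10$, so that $R\ge Kr$.

For $\theta$ in the torus $(\R/2\pi\Z)^d$, let $Y(\theta)\in\R^{m+1}$ have
entries $\sum_j\cos(\theta_j+2\pi Q^ji/m)$, $0\le i\le m$. The frequencies are
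orthogonal on the first $m$ entries, and the last entry repeats the first.
Hence $Y$ is $\sqrt m$-Lipschitz. This gives
$\eta\le(2\pi\sqrt{md}+\sqrt{m+1})/Q\le r$.

The interval $\T$ contains $I_l=[t_l+\frac{3m}2,t_l+\frac{5m}2]$ for
$\lfloor(\lambda+3)/4\rfloor\ge\lambda/5$ values of $l$. For $t\in I_l$ we have
$\SW f(t)=Y_l(\theta(t))$, where $Y_l$ is a translate of $Y$. By choosing the
base-$Q$ digits of $t/m$, we can bring $\theta(t)$ within $2\pi/Q$ of any given
$\theta$ in every coordinate, with $t\in I_l$. So $Y_l$ maps the whole torus
into $M^r$.

Consider the linear functionals
\[
\mu(x)=\frac1m\sum_{i=0}^{m-1}x(i),\qquad
\chi_j(x)=\frac2m\sum_{i=0}^{m-1}x(i)\exp(-2\pi\ii Q^ji/m).
\]
Their norms are at most $1/\sqrt m$ and $2/\sqrt m$. They satisfy
$\mu(Y(\theta))=0$ and $\chi_j(Y(\theta))=\exp(\ii\theta_j)$.

Let $s<t$ be close, and put $v=\SW h(t)-\SW h(s)$. The entries of $v$ are
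nonnegative, and $\mu(v)=\mu(\SW f(t)-\SW f(s))<1/5$. Thus
$|\chi_j(v)|\le2\mu(v)<2/5$, and
\[
|\exp(\ii\theta_j(t))-\exp(\ii\theta_j(s))|<\tfrac25+\tfrac25<1 .
\]
The function $t\mapsto\mu(\SW h(t))$ is non-decreasing, and it has slope $1/Q$
within $m/2$ of each $t_l$. So if $s\le t_l\le t$, then both $s$ and $t$ are
within $Q/5$ of $t_l$. In that case $\exp(\ii\theta_j)$ is within
$2\pi Q^d/(5m)<1$ of $1$ at both times.

Let $g_{j,l}=\exp(\ii\theta_j)$ on $[t_l,t_{l+1}]$ and $g_{j,l}=1$ elsewhere.
This function is continuous, and the preceding paragraph shows that it
satisfies the hypothesis of Claim~\ref{claim:circle}. Let $G_{j,l}$ be the
resulting map. For a given $\theta$, choose $t\in I_l$ as above. Then the
argument of $G_{j,l'}(Y_l(\theta))$ is within $\pi/2+2\pi/Q<\pi$ of $\theta_j$
if $l'=l$, and within $\pi/2$ of $0$ otherwise. So $G_{j,l'}\circ Y_l$ is
homotopic to $\theta\mapsto\exp(\ii\theta_j)$ in the first case and to a
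constant in the second. The $d$ coordinate circles of all the tori are
therefore independent in $H_1(M^R)$, and $\beta(r,Kr)\ge\lambda d/5$.
\end{proof}

\section{Proof for Section~\ref{sec:observed}}

\begin{proof}[Proof of Corollary~\ref{cor:observed}]
The \v{C}ech and Vietoris--Rips complexes of $Y$ satisfy
$\mathcal C(s)\subset\mathcal{VR}(s)\subset\mathcal C(2s)$. So for either
filtration, the map on $H_1$ from scale $r$ to scale $(3K+1)r$ factors through
$H_1(\mathcal C(2r))\to H_1(\mathcal C((3K+1)r))$. By the persistent nerve
theorem, the latter map is induced by
\[
Y^{2r}\subset M^{3r}\subset M^{3Kr}\subset Y^{(3K+1)r}.
\]
Its rank is at most $\beta(3r,3Kr)\le B(\lambda,m,K)$.
\end{proof}

\end{document}
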